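\documentclass[10pt,conference]{IEEEtran}
\usepackage{amssymb,amsmath}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newcommand{\R}{\mathbb{R}}
\newcommand{\mc}[1]{\mathcal{#1}}
\begin{document}
\title{Using elementwise identities to find sharp two-grid constants
in one dimension: two examples}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Sharp constants for numerical methods on uniform grids are often computed by
local Fourier analysis. Combining it with cylindrical algebraic decomposition,
S.~Takacs found the best constants in the $L^2$ error estimate for the
$H^1$-orthogonal projection between two consecutive uniform grids on the real
line. Relative to the squared size of the finer grid, they are $1/3$ for the
Courant element, $2/5$ for quadratic splines and $1/10$ for standard quadratic
elements.

We give a short proof of these values, including their sharpness, that needs no
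symbols and no computer algebra. On each coarse element the error has at most
three free coefficients, and the estimate is a sum of squares. For splines this
holds after adding a boundary term that cancels between neighboring elements.

The upper bounds carry over to bisections of arbitrary grids on a bounded
interval. A similar identity gives the convergence rate of the two-grid method
with damped Jacobi smoothing for the Laplace equation on a uniform grid of the
real line.
\end{abstract}

\section{Introduction}

In this paper, we return to the two examples that Takacs~\cite{Takacs} studied
with local Fourier analysis (LFA), cf.~\cite{Brandt}, and cylindrical algebraic
decomposition (CAD). The first is the classical convergence rate of a two-grid
solver. The second is the main result of~\cite{Takacs}: the best constant $C_A$
in an approximation error estimate on two consecutive grids, for three
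discretizations in one dimension.

The proof in~\cite{Takacs} sets up the symbols of the mass matrix, the stiffness
matrix and the prolongation for each discretization. It then computes the
eigenvalues of frequency dependent matrices of size up to $4\times4$ and, for
splines, maximizes a rational function by CAD. Part of this is done in a
Mathematica notebook. A sum over all finer grids extends the estimate to
functions in $H^1$.

Later work concentrated on the estimate for functions in $H^1$. Takacs and
Takacs~\cite{TT} extended the Fourier approach to splines of any degree. Sande,
Manni and Speleers~\cite{SMS1,SMS2} obtained the factor $h/\pi$, where $h$ is the
grid size, by a short argument based on the Poincar\'e inequality; see
also~\cite{Schultz} for earlier explicit bounds for spline interpolation. These
results do not determine the two-grid constants. For quadratic splines, they give
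the upper bound $4/\pi^2\approx0.405$, while the exact value is $2/5$. We know of
no derivation of the exact values other than that in~\cite{Takacs}.

Our proof starts from a known fact, which we reprove in Sec.~\ref{sec:1}: the
projection error vanishes at the nodes, or has mean zero on each element, or
both. For splines, this is the area matching property, cf.~\cite{Schoenberg}; a
version for all degrees is~\cite[Thm.~2.8]{YZ}. Computing two-level constants
element by element is also an old idea, cf.~\cite{Braess,MM}. For splines it does
not suffice, because the estimate with constant $2/5$ is false on a single
element. Our contribution is the identity~\eqref{eq:key}, which repairs this with
one boundary term.

The two-grid solver is treated in Sec.~\ref{sec:2}. The main result is
Theorem~\ref{thm:main} in Sec.~\ref{sec:3}, and its proof does not use
Sec.~\ref{sec:2}. Apart from basic facts on $L^2$ and $H^1$, the only result we
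use without proof is Wirtinger's inequality.

\section{Finite element spaces and the projection error}\label{sec:1}

As in the analysis of~\cite{Takacs}, the domain is $\R$ and the grids are
uniform; other grids appear only in Sec.~\ref{sec:general}. On level $k$, the
\emph{nodes} are the points $jh_k$, $j\in\mathbb{Z}$, the \emph{elements} are the
intervals between them, and $h_{k+1}=h_k/2$. We write $\|\cdot\|$ for the
$L^2$-norm, and $[f]_T:=f(\beta)-f(\alpha)$ for $T=(\alpha,\beta)$.

The three discretizations are given by
\[
  V_k:=\{v\in H^1(\R): v'\in W_k\},
\]
where the closed subspace $W_k\subset L^2(\R)$ consists of
\begin{itemize}
\item the piecewise constant functions (\emph{Courant element}),
\item the continuous piecewise linear functions (\emph{$P^2$-splines}), or
\item all piecewise linear functions (\emph{standard $P^2$}).
\end{itemize}
In each case $V_k\subset V_{k+1}$. The $H^1$-orthogonal projection
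$\Pi_ku\in V_k$ of $u\in H^1(\R)$ is defined by
\begin{equation}\label{eq:ritz}
  \int (u-\Pi_ku)'\,v'=0\qquad\text{for all }v\in V_k.
\end{equation}
It is unique, since $L^2(\R)$ contains no nonzero constant, and Pythagoras'
theorem gives
\begin{equation}\label{eq:stab}
  \|(u-\Pi_ku)'\|\le\|u'\|.
\end{equation}
Its existence is part of the lemma below.

For an element $T$, consider the conditions
\begin{align}
  &e=0\text{ at both end points of }T,\tag{N}\\
  &\textstyle\int_Te=0.\tag{M}
\end{align}
Wirtinger's inequality~\cite[Thm.~258]{HLP} states that
$\int_Te^2\le(|T|/2\pi)^2\int_T(e')^2$ if $e\in H^1(T)$ has mean zero and equal
values at the two end points. Applying it to $e$ itself, or to its odd or even
extension to an interval of length $2|T|$, we obtain
\begin{equation}\label{eq:wirt}
  \int_Te^2\le\frac{|T|^2}{\pi^2}\int_T(e')^2\cdot
  \begin{cases}1&\text{under (N) or (M),}\\
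  \tfrac14&\text{under both.}\end{cases}
\end{equation}
We call $e\in H^1(\R)$ \emph{admissible} if, on every element of level $k$, it
satisfies (N) in the Courant case, (M) in the spline case, and both in the
standard $P^2$ case.

\begin{lemma}\label{lem}
For every $u\in H^1(\R)$, the projection $\Pi_ku$ exists and $u-\Pi_ku$ is
admissible. Conversely, $\Pi_ke=0$ for every admissible $e$.
\end{lemma}
\begin{IEEEproof}
Both parts follow from integration by parts: if $w$ is linear on $T$, then
\begin{equation}\label{eq:parts}
  \int_Te'w=[ew]_T-w'\int_Te.
\end{equation}
Let $g$ be the $L^2$-projection of $u'$ onto $W_k$, and let $e$ be a primitive of
$u'-g$, so that $e'\perp W_k$.

In the Courant and the standard $P^2$ case, we test with the indicator function
of $T$ and get $[e]_T=0$. So we can choose the constant of integration such that
(N) holds on all elements. In the standard $P^2$ case, testing with $x$ times
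this indicator function then gives (M). For splines, testing with a hat function
shows that $e$ has the same mean on two adjacent elements. So we can choose the
constant such that (M) holds on all elements. In each case $e\in L^2(\R)$
by~\eqref{eq:wirt}. Hence $u-e$ lies in $V_k$ and is the projection $\Pi_ku$.

Conversely, let $e$ be admissible and $w\in W_k$. The last term
in~\eqref{eq:parts} vanishes by $w'=0$ or by (M). The terms $[ew]_T$ vanish under
(N). For splines, $w\in H^1(\R)$, so they add up to $\int(ew)'=0$. Thus
$e'\perp W_k$, which gives $\Pi_ke=0$.
\end{IEEEproof}

\section{Analysis of a two-grid solver}\label{sec:2}

We discretize $-u''=f$ with the Courant element on level $k+1$. A Jacobi step
with damping parameter $\tau$ acts on the nodal values of the error by
\[
  (\mc{S}v)_i=(1-\tau)v_i+\tfrac\tau2(v_{i-1}+v_{i+1}).
\]
The exact coarse-grid correction acts by $\mc{C}=I-\Pi_k$. With one pre- and one
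post-smoothing step, the convergence rate $q(\tau)$ is the operator norm of
$\mc{S}\mc{C}\mc{S}$ on $V_{k+1}$ with respect to the energy norm $\|v'\|$.

\begin{theorem}\label{thm:mg}
For the Courant element on uniform grids of $\R$ and every $\tau\in\R$,
\[
  q(\tau)=\max\{(1-\tau)^2,(1-2\tau)^2\}.
\]
In particular, the best rate is $q(\tfrac23)=\tfrac19$.
\end{theorem}
\begin{IEEEproof}
In the energy inner product, $\mc{S}$ is symmetric and $\mc{C}$ is an orthogonal
projection, so $\mc{S}\mc{C}\mc{S}=(\mc{S}\mc{C})(\mc{S}\mc{C})^*$. Therefore
$q(\tau)$ is the supremum of $\|(\mc{S}e)'\|^2/\|e'\|^2$ over all $e\ne0$ in the
range of $\mc{C}$. By Lemma~\ref{lem}, this range consists of the $e\in V_{k+1}$
that vanish at the coarse nodes.

Write the values of $e$ at the $j$-th coarse node and its two fine neighbors as
$(s_j-d_j,\,0,\,s_j+d_j)$. The values of $\mc{S}e$ at these points are
\[
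  \big((1-\tau)(s_j-d_j),\ \tau s_j,\ (1-\tau)(s_j+d_j)\big).
\]
Each fine element touches exactly one coarse node, so
\begin{align*}
  \|e'\|^2&=\frac2{h_{k+1}}\sum_j\big(s_j^2+d_j^2\big),\\
  \|(\mc{S}e)'\|^2&=\frac2{h_{k+1}}\sum_j
     \big((1-2\tau)^2s_j^2+(1-\tau)^2d_j^2\big).
\end{align*}
This gives the upper bound. Now let $e$ take the values $1,1,1,\ldots$ or
$1,-1,1,\ldots$ at the midpoints of $n$ consecutive coarse elements, and $0$ at
all other nodes. As $n\to\infty$, the quotient tends to $(1-2\tau)^2$ or
$(1-\tau)^2$, respectively.
\end{IEEEproof}

\section{The approximation error}\label{sec:3}

We now come to the main result.

\begin{theorem}\label{thm:main}
Consider uniform grids on $\R$. Let $C_A=\tfrac13$ for the Courant element,
$C_A=\tfrac25$ for $P^2$-splines, and $C_A=\tfrac1{10}$ for the standard $P^2$
discretization. Then $C_A$ is the smallest constant such that
\begin{equation}\label{eq:two}
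  \|u-\Pi_ku\|^2\le C_Ah_{k+1}^2\|u'\|^2\quad\text{for all }u\in V_{k+1}.
\end{equation}
Moreover,
\begin{equation}\label{eq:all}
  \|u-\Pi_ku\|^2\le C_Ah_k^2\|u'\|^2\quad\text{for all }u\in H^1(\R),
\end{equation}
and in~\eqref{eq:all} the constant can be lowered to $1/\pi^2$, $1/\pi^2$ and
$1/(4\pi^2)$, respectively.
\end{theorem}

In~\cite{Takacs}, the two-grid estimate is printed with $h_k$ in place of
$h_{k+1}$, and the lemma there turns it into~\eqref{eq:all} with $4C_A$. The
theorem implies both statements. It also shows that the values computed there are
sharp for the \emph{fine} grid size. In terms of $h_k^2$, the sharp two-grid
constants are $\tfrac1{12}$, $\tfrac1{10}$ and $\tfrac1{40}$.

The estimate~\eqref{eq:all}, with the lowered constants, follows by the classical
argument, cf.~\cite{Schultz,SMS1}: the error $e=u-\Pi_ku$ is admissible, so we
can sum~\eqref{eq:wirt} over the elements and use~\eqref{eq:stab}.

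We turn to~\eqref{eq:two}. After scaling, $h_{k+1}=1$. The error of any
$u\in V_{k+1}$ is an admissible function in $V_{k+1}$, and by Lemma~\ref{lem}
every such function is its own error. In view of~\eqref{eq:stab}, it remains to
show that
\begin{equation}\label{eq:goal}
  C_A=\sup\left\{\frac{\|e\|^2}{\|e'\|^2}:
  0\ne e\in V_{k+1}\text{ admissible}\right\}.
\end{equation}
Take such an $e$, identify a coarse element $T$ with $(-1,1)$ by translation, and
put
\[
  M_T:=\frac12\int_{-1}^1e^2,\qquad K_T:=\frac12\int_{-1}^1(e')^2.
\]
The odd and the even part of $e$ contribute separately to $M_T$ and $K_T$. So
each coefficient below is the integral of a polynomial over $(0,1)$.

\subsection{The Courant element}

By (N), we have $e(t)=a(1-|t|)$ on $T$. Hence $M_T=\tfrac13a^2$ and $K_T=a^2$,
and the quotient in~\eqref{eq:goal} always equals~$\tfrac13$.

\subsection{The $P^2$-spline discretization}

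On $(0,1)$, the odd part of $e$ is a quadratic polynomial that vanishes at $0$.
The even part is a quadratic polynomial with slope zero at $0$ and, by (M), with
mean zero. So we can write
\begin{equation}\label{eq:local}
  e(t)=a\,t(2-|t|)+b\,t+c\,(3t^2-1).
\end{equation}
At the end points,
\begin{equation}\label{eq:ends}
  e(\pm1)=2c\pm(a+b),\qquad e'(\pm1)=b\pm6c.
\end{equation}
With the boundary term $B_T:=\tfrac12[ee']_T$, we have
\begin{align*}
  M_T&=\tfrac8{15}a^2+\tfrac56ab+\tfrac13b^2+\tfrac45c^2,\\
  K_T&=\tfrac43a^2+2ab+b^2+12c^2,\\
  B_T&=ab+b^2+12c^2.
\end{align*}
In $\tfrac25K_T-M_T$ the term $a^2$ drops out, but the mixed term
$-\tfrac1{30}ab$ remains, so this form is indefinite. Adding $\tfrac1{30}B_T$
removes the mixed term:
\begin{equation}\label{eq:key}
  \boxed{\ \tfrac25K_T-M_T+\tfrac1{30}B_T=\tfrac1{10}b^2+\tfrac{22}5c^2.\ }
\end{equation}
Since $e$ and $e'$ belong to $H^1(\R)$, the terms $B_T$ add up to
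$\tfrac12\int(ee')'=0$. Summing over all coarse elements, we obtain
\begin{equation}\label{eq:defect}
  \tfrac25\|e'\|^2-\|e\|^2=\tfrac15\sum_T\big(b_T^2+44c_T^2\big)\ge0,
\end{equation}
where $b_T$ and $c_T$ are the coefficients on $T$. This is the upper bound.

For sharpness, we make $b_T=c_T=0$ on all but four elements. On consecutive
coarse elements $T_1,\ldots,T_n$, define $e$ by~\eqref{eq:local} with
\[
  (a,b,c)=\begin{cases}
    (4,-6,-1)&\text{on }T_1,\\
    (12,-6,1)&\text{on }T_2,\\
    (8(-1)^j,0,0)&\text{on }T_j,\ 3\le j\le n.
  \end{cases}
\]
By~\eqref{eq:ends}, the pieces and their derivatives match, and the values of
$(e,e')$ at the coarse nodes are
\[
  (0,0),\ (-4,-12),\ (8,0),\ (-8,0),\ (8,0),\ \ldots
\]
Extend $e$ by zero to the left, and then by even reflection at the right end
point of $T_n$. The result is continuously differentiable, has compact support
and satisfies (M), so it is an admissible function in $V_{k+1}$. As
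$n\to\infty$, the right-hand side of~\eqref{eq:defect} stays fixed while
$\|e'\|\to\infty$. Hence the supremum in~\eqref{eq:goal} is $\tfrac25$. (This $e$
is a quadratic Euler spline, cut off so that $e'$ is an alternating sum of the
linear spline wavelets of Chui and Wang~\cite{CW}.)

\subsection{The standard $P^2$ discretization}

By (N), the odd part of $e$ vanishes at $0$ and $1$. By (N) and (M), the even
part vanishes at $1$ and has mean zero on $(0,1)$. Both are quadratic there, so
\[
  e(t)=a\,t(1-|t|)+b\,(1-|t|)(1-3|t|).
\]
This gives $M_T=\tfrac1{30}a^2+\tfrac2{15}b^2$ and $K_T=\tfrac13a^2+4b^2$, and
thus
\[
  \tfrac1{10}K_T-M_T=\tfrac4{15}b^2\ge0.
\]
The quotient in~\eqref{eq:goal} is therefore at most $\tfrac1{10}$. Equality
holds for the function that equals $t(1-|t|)$ on one coarse element and vanishes
elsewhere. This completes the proof of Theorem~\ref{thm:main}.
\hfill$\blacksquare$

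\subsection{Non-uniform grids on a bounded interval}\label{sec:general}

The upper bounds do not depend on translation invariance. Take any finite grid on
$(0,1)$ with largest element length $h_k$, and obtain level $k+1$ by halving
every element. Define the spaces as before, with $(0,1)$ in place of $\R$.
Now~\eqref{eq:ritz} determines $\Pi_ku$ up to a constant, which we fix by
$(\Pi_ku)(0)=u(0)$.

\begin{corollary}
In this setting, the inequality~\eqref{eq:two} holds with the same three
constants and with $h_{k+1}=h_k/2$.
\end{corollary}
\begin{IEEEproof}
The error $e=u-\Pi_ku$ satisfies $e'\perp W_k$ and $e(0)=0$. Testing with $w=1$
gives $e(1)=0$. The test functions from the proof of Lemma~\ref{lem} again yield
(N), (M) or both; for splines, the hat function at $0$ shows that the common mean
is zero. Scaling the local identities above to a coarse element $T$ of length
$2\eta$, we obtain
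\[
  \int_Te^2\le\eta^2\Big(C_A\int_T(e')^2+\gamma\,[ee']_T\Big),
\]
where $\gamma=\tfrac1{30}$ for splines and $\gamma=0$ otherwise. This inequality
shows that the expression in parentheses is nonnegative, so we may replace $\eta$
by $h_{k+1}\ge\eta$. In the sum over $T$, the boundary terms then cancel,
and~\eqref{eq:stab} finishes the proof.
\end{IEEEproof}

As $\Pi_k$ preserves both boundary values, this also covers homogeneous Dirichlet
conditions. We do not claim that the constants are sharp on each individual grid.

\section{Concluding remarks}

Both one dimensional examples of~\cite{Takacs} reduce to quadratic forms in at
most three variables, once the projection error is described by its nodal values
and its means. The argument also explains the observation in~\cite{Takacs} that
the two quadratic discretizations have the same constant per degree of freedom.
In both cases the extremal shape consists of parabolic arches of alternating
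sign, and an arch of width $\ell$ satisfies $\|e\|^2=\tfrac1{10}\ell^2\|e'\|^2$.
The width is $2h_{k+1}$ for splines and $h_{k+1}$ for the standard element. We
have not considered the extension to two dimensions that is attempted in the
supplementary material of~\cite{Takacs}.

\end{document}
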